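# A Short Proof and a Correction of the Learning Rate of SVM Classification Based on Markov Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu *et al.* stated a learning rate for support vector machine classification (SVMC) with uniformly ergodic Markov chain (u.e.M.c.) samples, in terms of an approximation exponent $\beta$ and a complexity exponent $s$. We show that their theorem is false as printed, and we give a short, self-contained proof of a sharp corrected form. Once the regularization error is measured from the Bayes rule, the stated rate holds without further assumptions if and only if $\beta(3-2s)\le1$. Under Massart's noise condition it holds for all $\beta$ and $s$. In both cases we remove the $\epsilon$ from the exponent and the restriction on the sample size. In the remaining case we determine the correct exponent. The proof rests on one supermartingale and one convexity argument, and uses no transportation inequality, blocking, peeling, or iteration.**

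***Index Terms*—Convexity, learning rate, Markov sampling, Poisson equation, support vector machine classification (SVMC).**

## I. Introduction

Support vector machine classification (SVMC) selects a classifier by minimizing a regularized hinge loss over a reproducing kernel Hilbert space (RKHS). Its theory is well developed for independent and identically distributed (i.i.d.) samples. For example, Zhang [2] bounded the excess misclassification error by the excess hinge risk, Chen *et al.* [3] gave an error analysis by covering numbers, and Steinwart and Scovel [4] obtained fast rates under a noise condition. For dependent samples, Steinwart and Christmann [5] proved an oracle inequality under strong mixing. Hang *et al.* [6] refined it by peeling, for stationary processes that satisfy a Bernstein-type inequality.

Xu *et al.* [1] considered uniformly ergodic Markov chain (u.e.M.c.) samples. For an approximation exponent $0<\beta\le1$ and a complexity exponent $s>0$, put

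$$\vartheta=\frac{2}{(1+\beta)(1+s)},\qquad \theta_0=\beta\vartheta. \tag{1}$$

Their main result [1, Th. 2] concerns $m$ samples and the regularization parameter $\lambda=m^{-\vartheta}$. It asserts that, at any fixed confidence and for every $\epsilon>0$, the excess misclassification error is $O(m^{-\theta_0+\epsilon})$. The argument passes through Samson's transportation inequality [7], two concentration inequalities, and an iteration that shrinks the norm of the solution.

How much of this machinery is needed? Before answering, we must point out that **the theorem as printed is false, so no proof of it in that generality exists.** There are two separate problems.

1) The regularization error in [1] is measured from the regression function, which in general does not minimize the hinge risk. Read literally, the hypotheses do not even imply consistency (Section IV-A).
2) Lemmas 3 and 4 of [1] assume nonnegative functions, but they are applied to differences of losses, which change sign. Even after the first problem is corrected, the stated rate can fail whenever $\beta(3-2s)>1$ (Theorem 3).

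After the first correction, we prove the stated rate, with $\epsilon=0$, for every pair $(\beta,s)$ for which it is true. We also prove it for all pairs under Massart's noise condition, and we find the exact exponent otherwise.

The proof combines known ideas. For concentration, we insert an affine function of the solution of the Poisson equation into the martingale construction of Donsker and Varadhan [8] (see also Cerf [9]). The Poisson equation was used for Hoeffding's inequality by Glynn and Ormoneit [10]. In place of iteration we use localization by convexity, as in van de Geer [11], Chinot *et al.* [12], and Chinot [13]. Under the noise condition, one union bound then finishes the proof. Without it, we add a short chaining argument in the manner of Dudley [14].

Section II fixes the notation. Section III states the results and proves the upper bounds. Section IV contains the counterexamples, Section V compares the proof with earlier ones, and Section VI concludes.

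## II. Preliminaries

We work in the setting of [1].

### A. SVMC Algorithm

Let $\psi$ be a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a compact metric space. We write $z=(x,y)$, and $\mathrm E$ denotes integration against $\psi$. A classifier $\hat f$ has misclassification error $\mathcal R(\hat f)=\psi\{\hat f(x)\ne y\}$. The regression function is $f_\psi(x)=\mathrm E[y|x]$, and the Bayes rule is $f_c=\operatorname{sgn}(f_\psi)$, with $\operatorname{sgn}(0)=1$.

Let $\mathcal H_K$ be the RKHS of a Mercer kernel $K$. With $\kappa=\sup_x\sqrt{K(x,x)}$, we have $\|f\|_\infty\le\kappa\|f\|_K$. For a sample $S=\{z_i\}_{i=1}^m$, write

$$\mathrm E_mg=\frac1m\sum_{i=1}^mg(z_i),\qquad \Delta g=\mathrm E_mg-\mathrm Eg.$$

Put $\ell(f,z)=(1-yf(x))_+$, $\mathcal E(f)=\mathrm E\,\ell(f,\cdot)$, and $\mathcal E_m(f)=\mathrm E_m\ell(f,\cdot)$. SVMC returns $\operatorname{sgn}(f_S)$, where $f_S$ is the unique minimizer

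$$f_S=\arg\min_{f\in\mathcal H_K}\left\{\mathcal E_m(f)+\lambda\|f\|_K^2\right\}. \tag{2}$$

### B. Uniformly Ergodic Markov Chains

*Definition 1:* A Markov chain $\{z_i\}_{i\ge1}$ with transition kernel $P$ and stationary distribution $\psi$ is a u.e.M.c. if there are $\gamma_0>0$ and $0<\rho_0<1$ such that

$$|P^k(z,A)-\psi(A)|\le\gamma_0\rho_0^k$$

for all $z\in\mathcal Z$, all measurable $A$, and all $k\ge1$.

Throughout, $S$ consists of the first $m$ states of such a chain, with an arbitrary initial distribution. The chain enters our bounds only through

$$T=1+\frac{\gamma_0\rho_0}{1-\rho_0}.$$

## III. Estimating Learning Rates

Let $\mathcal B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$. Let $\mathcal N(\varepsilon)$ be the least number of closed $\|\cdot\|_\infty$-balls of radius $\varepsilon$, centered in $\mathcal B_1$, that cover $\mathcal B_1$.

*Definition 2:* The RKHS has complexity exponent $s>0$ if $\ln\mathcal N(\varepsilon)\le C_s\varepsilon^{-s}$ for some $C_s$ and all $\varepsilon>0$.

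In that case every $\mathcal F\subseteq\mathcal B_R$ contains an $\varepsilon$-net with at most $\exp\{C_s(2R/\varepsilon)^s\}$ elements. To see this, cover $\mathcal B_R$ by balls of radius $\varepsilon/2$ and pick a point of $\mathcal F$ from each ball that meets $\mathcal F$.

Define the regularized excess risk and the regularization error by

$$\Phi(f)=\mathcal E(f)-\mathcal E(f_c)+\lambda\|f\|_K^2,\qquad D(\lambda)=\min_{f\in\mathcal H_K}\Phi(f),$$

and let $f_\lambda$ attain the minimum.

*Definition 3:* The approximation exponent is $\beta\in(0,1]$ if $D(\lambda)\le C_\beta\lambda^\beta$ for some $C_\beta$ and all $\lambda>0$.

*Definition 4 [15]:* Massart's condition holds if $|f_\psi|\ge\eta$ almost surely for some $\eta\in(0,1]$.

We use Definition 4 only where we say so. Our error decomposition relies on clipping, as in [3]. Let $\bar f=\max\{-1,\min\{1,f\}\}$ and put

$$g_f=\ell(f,\cdot)-\ell(f_c,\cdot),\qquad p_f=y(f_c-\bar f),\qquad q_f=(-1-yf)_+.$$

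Each of these functions is 1-Lipschitz in the value $f(x)$ and vanishes when $f=f_c$.

*Proposition 1:* For every bounded measurable $f$, we have $g_f=p_f+q_f$ and

$$\mathcal E(f)-\mathcal E(f_c)=\mathrm E\big[|f_\psi||p_f|\big]+\mathrm Eq_f\ \ge\ \mathcal R(\operatorname{sgn}(f))-\mathcal R(f_c). \tag{3}$$

*Proof:* The decomposition follows from $(1-v)_+=1-\bar v+(-1-v)_+$. Moreover, $\mathrm E[p_f|x]=f_\psi(f_c-\bar f)=|f_\psi||p_f|$, which gives the equality. The right-hand side of (3) is the integral of $|f_\psi|$ over $\{\operatorname{sgn}(f)\ne f_c\}$, and $|p_f|\ge1$ on this set. ■

*Remark 1:* The inequality in (3) is due to Zhang [2]. In [1], both this inequality and the regularization error are written with $\mathcal E(f_\psi)$ in place of $\mathcal E(f_c)$. By (3), the regularization error printed there is

$$D_\psi(\lambda)=D(\lambda)-\mathrm E\big[|f_\psi|(1-|f_\psi|)\big]\le D(\lambda).$$

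Taking $f=f_c$ in [1, eq. (4)] forces the last expectation to vanish. Thus Definition 3 coincides with the assumption of [1] whenever the comparison inequality used there is valid.

### A. Main Results

*Theorem 1:* Suppose that $\mathcal H_K$ has complexity exponent $s$. There is a constant $C_0$, depending only on $\kappa,s,C_s,T$, with the following property. Let $m\ge1$, $\lambda>0$, $0<\delta<1$, and $t=C_0\ln(2/\delta)$. Then, with probability at least $1-\delta$,

$$\mathcal R(\operatorname{sgn}(f_S))-\mathcal R(f_c)\le 2D(\lambda)+\lambda+\frac1\lambda\Big(\frac tm\Big)^{\frac2{1+s}}+\Big(\frac{t}{m\lambda^{s/2}}\Big)^{\frac2{4-s}}, \tag{4}$$

where the last term is omitted if $s\ge1$. Under Massart's condition the last term is omitted for every $s$, and $C_0$ also depends on $\eta$.

Recall $\vartheta$ and $\theta_0$ from (1). For $s<1$, put

$$\theta_1=\frac{2-s\vartheta}{4-s}.$$

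Clearing denominators shows that, for $s<1$,

$$\theta_0\le\theta_1\iff\beta(3-2s)\le1. \tag{5}$$

For $s\ge1$, the condition $\beta(3-2s)\le1$ always holds.

*Theorem 2:* Suppose that Definitions 2 and 3 hold, and take $\lambda=m^{-\vartheta}$. There is a constant $\widehat C$, independent of $m$ and $\delta$, such that for all $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,

$$\mathcal R(\operatorname{sgn}(f_S))-\mathcal R(f_c)\le\widehat C\ln^2(2/\delta)\,m^{-\theta},$$

where

$$\theta=\begin{cases}\theta_0=\dfrac{2\beta}{(1+\beta)(1+s)},&\text{if }\beta(3-2s)\le1\text{ or Massart's condition holds},\\[2mm] \theta_1,&\text{otherwise.}\end{cases}$$

The second case cannot be improved, even for i.i.d. samples, which form a u.e.M.c.

*Theorem 3:* Let $0<\beta\le1$ and $s>0$ satisfy $\beta(3-2s)>1$, and let $\theta>\theta_1$. There are a compact set $\mathcal X\subset\mathbb R$, a Mercer kernel, and a distribution satisfying Definitions 2 and 3 with the following property. For i.i.d. samples, $\lambda=m^{-\vartheta}$, and any constant $A$,

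$$\Pr\left\{\mathcal R(\operatorname{sgn}(f_S))-\mathcal R(f_c)>Am^{-\theta}\right\}\ge\frac14$$

for all sufficiently large $m$.

*Remark 2:* We compare these results with [1, Th. 2].

1) The first case of Theorem 2 has the same algorithm, the same $\lambda$, and the same class of chains as [1]. It has no loss $\epsilon$ in the exponent and no lower bound on $m$. Under Massart's condition, the exponent approaches $1$ when $\beta=1$ and $s\to0$.
2) If $\beta(3-2s)>1$, Theorem 3 contradicts [1, Th. 2] for $\epsilon<\theta_0-\theta_1$ and $\delta<1/4$. Since $D_\psi\le D$, it does so under either definition of the regularization error. For instance, when $\beta=1$ and $s=1/4$, the stated exponent is $0.8-\epsilon$ and the correct one is $0.48$.

### B. Main Tools

We need two lemmas. The first is the only place where the Markov property is used.

*Lemma 1:* Let $a,b>0$, and let $g$ be measurable with $|g|\le b$ and $\mathrm E|g|\le a$. For $0<u\le2a$,

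$$\Pr\{|\Delta g|>u\}\le8\exp\left\{-\frac{mu^2}{32Tab}\right\}.$$

If $a=b$, this holds for every $u>0$.

*Proof:* Put $\alpha=u/(2a)\le1$, $d=\alpha/3$, and $\tau=d/(Tb)$. Then

$$\frac{1+d}{1-d}\le1+\alpha\le2,\qquad \frac d{1+d}\ge\frac\alpha4.$$

Assume first that $g\ge0$, and let $\mu=\mathrm Eg$. By Definition 1, the series $h=\sum_{k\ge0}(P^kg-\mu)$ converges uniformly, $|h|\le Tb$, and $h-Ph=g-\mu$. For either choice of sign, set

$$V=1\pm\tau h\in[1-d,1+d],\qquad W=\pm\frac{g-\mu}{V}.$$

Then

$$PV=V(1-\tau W)\le Ve^{-\tau W}.$$

Hence $V(z_{n+1})\exp\{\tau\sum_{i=1}^nW(z_i)\}$, $n\ge0$, is a supermartingale. It follows that $\exp\{\tau m\,\mathrm E_mW\}$ has expectation at most $(1+d)/(1-d)\le2$. By Markov's inequality,

$$(1+d)\,\mathrm E_mW\le u/4 \tag{6}$$

except with probability at most $2\exp\{-mu^2/(32Tab)\}$.

Since $g,\mu\ge0$ and $1\le(1+d)/V\le1+\alpha$, the two versions of (6) give

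$$\mathrm E_mg-(1+\alpha)\mu\le u/4,\qquad \mu-(1+\alpha)\mathrm E_mg\le u/4.$$

Using the first when $\mathrm E_mg\ge\mu$ and the second otherwise, we get $|\Delta g|\le\alpha\mu+u/4$.

For general $g$, apply this to its positive and negative parts. Outside four exceptional events, $|\Delta g|\le\alpha\mathrm E|g|+u/2\le u$. The last assertion holds because $|\Delta g|\le2b$ always. ■

The second lemma is a form of the convexity argument of [11]–[13].

*Lemma 2:* Let $r>0$, $r\ge2D(\lambda)$, and $\mathcal F=\{f\in\mathcal H_K:\Phi(f)\le r\}$. If $|\Delta g_f|\le r/5$ for all $f\in\mathcal F$, then $f_S\in\mathcal F$.

*Proof:* Suppose not. Since $\Phi$ is continuous and $\Phi(f_\lambda)\le r/2$, the segment from $f_\lambda$ to $f_S$ contains a point $f$ with $\Phi(f)=r$. The objective in (2) is convex and is minimized at $f_S$, so its value at $f$ is at most its value at $f_\lambda$. Up to a term independent of $f$, this objective equals $\Phi(f)+\Delta g_f$. Therefore

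$$r-\frac r5\le\Phi(f)+\Delta g_f\le\Phi(f_\lambda)+\Delta g_{f_\lambda}\le\frac r2+\frac r5,$$

a contradiction. ■

### C. Proofs of Main Results

*Proof of Theorem 1:* Let $r$ be the right-hand side of (4). We may assume $r<1$. Put $R=\sqrt{r/\lambda}\ge1$, and let $\mathcal F$ be as in Lemma 2. By (3), $\mathcal F\subseteq\mathcal B_R$. By (3) and Lemma 2, it suffices to show that $|\Delta g_f|\le r/5$ on $\mathcal F$ with probability at least $1-\delta$.

Since $(r/R)^2=r\lambda$, the third term of (4) gives

$$m\ge t(R/r)^{1+s}. \tag{7}$$

Below, $C$ is a sufficiently large constant and $c>0$ a sufficiently small one. They depend only on $\kappa,s,C_s,T$, and also on $\eta$ under Massart's condition. Choose $C_0$ so that $t\ge1$ and $e^{C-ct}\le\delta/24$ for all $0<\delta<1$.

*Step 1: One net.* Let $\varphi_f=g_f$ under Massart's condition, and let $\varphi_f=q_f$ otherwise. For $f\in\mathcal F$, (3) gives $\mathrm E|\varphi_f|\le a$, with $a=r/\eta$ in the first case and $a=r$ in the second. Also $|\varphi_f|\le\|f-f_c\|_\infty\le(\kappa+1)R$.

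Apply Lemma 1 with $u=r/30$ at each point of an $(r/30)$-net of $\mathcal F$. Passing from $f$ to a nearest net point changes $\Delta\varphi_f$ by at most $2r/30$. Hence $|\Delta\varphi_f|\le r/10$ on all of $\mathcal F$, except with probability at most

$$8\exp\{C(R/r)^s-cmr/R\}\le8\exp\{(C-ct)(R/r)^s\}\le\delta/3.$$

Here we used (7) and $R/r\ge1$. Under Massart's condition, the proof is complete.

*Step 2: The clipped part.* Without the noise condition, it remains to show that $|\Delta p_f|\le r/10$ on $\mathcal F$ with probability at least $1-2\delta/3$. Put $M=mr^2/t$. We claim that

$$R^s\varepsilon^{1-s}\le M\qquad\text{for } r\le\varepsilon\le1. \tag{8}$$

If $s\ge1$, the worst case is $\varepsilon=r$, which follows from (7) and $R\ge1$. If $s<1$, the worst case is $\varepsilon=1$, which says exactly that $r$ is at least the last term of (4). In particular, $M\ge1$.

Let $J\ge0$ be the largest integer with $4^{-J}\ge r$. For $0\le j\le J$, fix a $(4^{-j}/160)$-net of $\mathcal F$ as described after Definition 2, and let $f_j$ be a point of it nearest to $f$. Write

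$$p_f=\sum_{j=0}^J\zeta_j+(p_f-p_{f_J}),\qquad \zeta_0=p_{f_0},\quad \zeta_j=p_{f_j}-p_{f_{j-1}}\ \ (j\ge1).$$

Then $|\zeta_j|\le2\cdot4^{-j}$. By (8), as $f$ ranges over $\mathcal F$, there are at most $\exp\{C4^jM\}$ possible functions $\zeta_j$.

Apply Lemma 1 to each of them with $a=b=2\cdot4^{-j}$ and $u=2^{-j}r/40$. The total failure probability is at most

$$8\sum_{j\ge0}\exp\{(C-ct)4^jM\}\le8\sum_{j\ge0}(\delta/24)^{j+1}\le2\delta/3.$$

Outside this event, since $4^{-J}<4r$, every $f\in\mathcal F$ satisfies

$$|\Delta p_f|\le\sum_{j\ge0}\frac{2^{-j}r}{40}+\frac{2\cdot4^{-J}}{160}\le\frac r{10}.$$

Together with Step 1 and $g_f=p_f+q_f$, this proves the theorem. ■

*Proof of Theorem 2:* For $\lambda=m^{-\vartheta}$ we have

$$\lambda\le\lambda^\beta=\lambda^{-1}m^{-2/(1+s)}=m^{-\theta_0}.$$

So the first three terms of (4) add up to at most $(2C_\beta+2)t^2m^{-\theta_0}$. The last term, when present, is at most $t^2m^{-\theta_1}$. Now apply (5). ■

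## IV. Counterexamples

This section shows that both changes to [1, Th. 2] are necessary. It is not used in the proofs of Theorems 1 and 2.

### A. The Printed Regularization Error

Let $\mathcal X=\{0,1\}$ and $K\equiv1$. Then $\mathcal H_K$ consists of the constants, and Definition 2 holds for every $s>0$. Give the two points masses $9/10$ and $1/10$, and let $f_\psi$ take the values $1/2$ and $-1/2$ on them, respectively.

We have $\mathcal E(f_\psi)=3/4$, $\mathcal E(1)=3/5$, and $\mathcal E(0)=1$. Hence

$$D_\psi(\lambda)\le\min\{\lambda,1\}\le\lambda^\beta$$

for all $\lambda>0$ and $0<\beta\le1$. Yet both constant classifiers have excess misclassification error at least $1/20$. With $D_\psi$ in place of $D$, no pair $(\beta,s)$ therefore guarantees convergence.

### B. Sharpness of the Exponent

We use the classical device of many atoms with nearly balanced labels (see, e.g., [16]). We also use the Berry–Esseen theorem [17, Sec. XVI.5] in the following form. If $U$ is a sum of i.i.d. variables with values in $[-1,1]$ and $\operatorname{Var}U>0$, then the distribution function of the standardized sum differs from the standard normal one by at most an absolute constant times $(\operatorname{Var}U)^{-1/2}$.

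*Proof of Theorem 3:* The hypothesis implies $s<1$. Hence $1/2<\vartheta<2$ and $0<\theta_1<1/2$. Fix $\tau$ with $\theta_1<\tau<\min\{\theta,1/2\}$, and put $\nu=2/s-1$.

*Step 1: The kernel.* Let $\mathcal X=\{0\}\cup\{1/j:j\ge1\}$, and let $e_j$ be the indicator of the isolated point $1/j$. The uniformly convergent series

$$K(x,x')=1+\sum_{j\ge1}j^{-\nu}e_j(x)e_j(x')$$

defines a Mercer kernel. Its RKHS consists of the functions for which

$$\|f\|_K^2=f(0)^2+\sum_{j\ge1}j^\nu\big(f(1/j)-f(0)\big)^2 \tag{9}$$

is finite.

Given $f\in\mathcal B_1$, round $f(0)$ and each difference $f(1/j)-f(0)$ toward zero, to integer multiples $\varepsilon k_0$ and $\varepsilon k_j$ of $\varepsilon$. The resulting function lies in $\mathcal B_1$ and is within $2\varepsilon$ of $f$. There are at most $1+2/\varepsilon$ choices of $k_0$.

With $N=\varepsilon^{-s}$, the remaining integers satisfy $\sum_{j\ge1}(j/N)^\nu k_j^2\le N$. Bound the indicator of this condition by $\exp\{N-\sum_j(j/N)^\nu k_j^2\}$ and sum. The number of such sequences is then at most

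$$e^N\prod_{j\ge1}\Theta(j/N)\le\exp\left\{N+N\int_0^\infty\ln\Theta(v)\,dv\right\},\qquad \Theta(v)=\sum_{k\in\mathbb Z}e^{-v^\nu k^2},$$

because $\Theta$ is decreasing. The integral is finite, since $\ln\Theta(v)$ is $O(\ln(1/v))$ near zero and $O(e^{-v^\nu})$ near infinity. Also $\ln(1+2/\varepsilon)\le s^{-1}(2/\varepsilon)^s$. Thus Definition 2 holds.

*Step 2: The distribution.* Give the point $1/j$ the mass $w_j$ and the regression value $f_\psi(1/j)=\eta_j$, where

$$w_j=\frac{c_0}{j\ln^2(2j)},\qquad \eta_j=j^{-\tau/(1-2\tau)},$$

and $c_0$ makes the masses sum to one. Set $f_\psi(0)=0$. Then $f_c\equiv1$ and $\|f_c\|_K=1$. Testing $f=1$ and $f=0$ gives $D(\lambda)\le\min\{\lambda,1\}\le\lambda^\beta$, so Definition 3 holds.

*Step 3: A condition that forces an error.* Let $U_j=-\sum_{i=1}^my_ie_j(x_i)$. We claim that

$$U_j>2\lambda mj^\nu\quad\Longrightarrow\quad f_S(1/j)<0. \tag{10}$$

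Clipping increases neither the hinge loss nor the norm (9), so $|f_S|\le1$ by uniqueness. Suppose $f_S(1/j)\ge0$, and lower this one value by $\xi\in(0,1)$. The hinge loss is affine on $[-1,1]$, so $\mathcal E_m$ changes by $-\xi U_j/m$. Since $f_S(0)-f_S(1/j)\le1$, the penalty increases by at most $\lambda j^\nu(2\xi+\xi^2)$. Minimality of $f_S$, with $\xi\to0$, gives $U_j\le2\lambda mj^\nu$. This proves (10).

*Step 4: Many errors occur.* Let $n=\lceil m^{1-2\tau}\rceil$. We write $\asymp$ for equality up to positive factors bounded above and below independently of $m$ and $j$. Uniformly for $n<j\le2n$, as $m\to\infty$, we have $\eta_j\asymp m^{-\tau}$ and

$$\sqrt{\operatorname{Var}U_j}=\sqrt{mw_j(1-w_j\eta_j^2)}\asymp\frac{m^\tau}{\ln m}.$$

The mean of $U_j$ has absolute value $mw_j\eta_j\asymp m^\tau/\ln^2m$. The threshold in (10) satisfies

$$2\lambda mj^\nu\asymp m^{1-\vartheta+(1-2\tau)\nu}=m^{\tau-(4-s)(\tau-\theta_1)/s}.$$

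Since $\tau>\theta_1$, both the mean and the threshold are $o(\sqrt{\operatorname{Var}U_j})$. By the Berry–Esseen theorem and (10), for all large $m$,

$$\Pr\{f_S(1/j)<0\}\ge2/5\qquad(n<j\le2n).$$

The excess misclassification error is at least

$$L=\sum_{n<j\le2n}w_j\eta_j\mathbf 1\{f_S(1/j)<0\}.$$

We have $0\le L\le L_*$, where $L_*=\sum_{n<j\le2n}w_j\eta_j\asymp m^{-\tau}/\ln^2m$. The mean of $L$ is at least $2L_*/5$. Hence

$$\frac25\le\frac15+\frac45\Pr\{L\ge L_*/5\},$$

that is, $\Pr\{L\ge L_*/5\}\ge1/4$. Since $\tau<\theta$, we have $L_*/5>Am^{-\theta}$ for all large $m$. ■

## V. Discussion

### A. Comparison With Earlier Proofs

The closest arguments for dependent samples that we know are those of [1] and [6]. The latter treats more general losses and processes. Table I lists what each argument requires.

**TABLE I. Ingredients of the Proofs**

| Task | Xu *et al.* [1] | Hang *et al.* [6] | This paper |
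|---|---|---|---|
| Handling dependence | Transportation inequality and coupling bound from [7] | Bernstein-type inequality taken as an input | Supermartingale, constructed in Lemma 1 |
| Localizing $f_S$ | Ratio inequality and iteration over radii | Peeling | One segment, in Lemma 2 |

The proof is short because the single set $\{\Phi\le r\}$ controls both the norm and the excess risk. Thus $\|f_S\|_K\le\sqrt{r/\lambda}$, the kind of bound that [1] seeks by iteration, comes out together with the rate. In addition, (3) controls first absolute moments, so no variance estimate is needed.

### B. The Concentration Inequality

We do not claim that inequalities of the type in Lemma 1 are new. Related bounds appear in [1], [7], and, for finite chains, [18]. Huang and Li [19] and Zhu [20] proved Bernstein-type inequalities under a weaker ergodicity assumption by operator estimates in $L^2$. Kachaiev *et al.* [21] used the Poisson equation to study learning from a uniformly ergodic trajectory.

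The feature we have not seen elsewhere is the test function $V=1\pm\tau h$, which reduces the lemma to $1-v\le e^{-v}$ and allows any initial distribution.

### C. The Role of Label Noise

It is well known that fast rates for the hinge loss depend on noise conditions [4]. Proposition 1 shows where the noise enters. The mean of $q_f$ is always bounded by the excess risk, but $p_f$ can be large at little cost where $f_\psi$ is near zero. Its fluctuation produces the last term of (4), and Theorem 3 shows that this term cannot be dropped. Theorem 3 concerns the choice of $\lambda$ made in [1]. It is not a minimax bound over all algorithms.

## VI. Conclusion

With the regularization error measured from the Bayes rule, the learning rate stated in [1] holds for all admissible kernels, distributions, and chains exactly when $\beta(3-2s)\le1$. Under Massart's condition it holds for all $\beta$ and $s$. In both cases it follows, with no loss in the exponent, from two elementary lemmas and union bounds over nets. In the remaining case the same proof gives the exponent $(2-s\vartheta)/(4-s)$, which is the best possible for this choice of $\lambda$.
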